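# Universal level statistics of a metal grain coupled to a superconductor: three models beyond the Gaussian unitary ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superconducting contact drives the level statistics of a metal grain from the Gaussian unitary ensemble (GUE) towards the ensemble of Altland and Zirnbauer. We prove that this crossover is universal. For on-site pairing and a bounded crossover parameter, the low-lying excitation spectrum has the same limit in distribution in three models with $M\to\infty$ sites. The first is the orbital model of a wire or film, with enough sites per cell to be metallic. The second is a complex Wigner matrix, whose entries must have uniformly random phases if the number of contact modes is unbounded. In both, the contact may have any shape and size. The third is a grain with a uniform pair potential in a weak magnetic field, which contributes a fraction $M^{-1+c}\le t\le M^{-c}$ of the variance. There the crossover parameter at the band center is $g_{\rm A}/2t$, so the gap can open while the Andreev conductance $g_{\rm A}$ tends to zero.

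---

A metal grain in a magnetic field has a flat density of excitations near the Fermi level. Altland and Zirnbauer [1] predicted that contact with a superconductor produces a soft gap, as wide as the mean spacing $\delta$ of the excitation energies. Frahm, Brouwer, Melsen, and Beenakker [2] calculated how the gap develops. For a contact of $N$ modes with tunnel probabilities $\Gamma_j$ they found

$$\rho(E)=\frac1\delta-\frac{\sin(\pi E/\delta)}{\pi E}\int_0^\infty\! ds\,e^{-s}\cos\Big(\frac{\pi E}{\delta}\sqrt{1+\frac{4s}{g_{\rm A}}}\Big),\qquad g_{\rm A}=\sum_{j}\frac{2\Gamma_j^2}{(2-\Gamma_j)^2}.\tag{1}$$

Their calculation draws the $M\times M$ Hamiltonian of the grain from the GUE, lets $M\to\infty$ at fixed $N$, and keeps the leading term of the contact action in a supersymmetric $\sigma$-model. Koziy and Skvortsov [3] recovered Eq. (1) from the zero mode of Efetov's $\sigma$-model [4], and also solved the crossover in magnetic field at infinite coupling.

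For the isolated grain, GUE level statistics is by now a theorem for Wigner matrices [5], for weak Gaussian perturbations [6], and for certain lattice models [7,8]. These theorems do not settle the coupled problem. The excitation energies also depend on the wave functions at the contact, including those far from the Fermi level. Moreover, a contact that grows with the grain is not a perturbation of fixed rank.

Here we remove the GUE hypothesis and the restriction to fixed $N$ for three classes of models, keeping the crossover parameter bounded. The result concerns the distribution of the whole low-lying spectrum. It also shows that GUE statistics of the isolated grain is not sufficient for Eq. (1): in a weak field the formula survives, but with a much larger parameter.

We use the effective Hamiltonian of Ref. [2],

$$\mathcal H=\begin{pmatrix}H-\mu&\Delta\\ \Delta^*&\mu-H^*\end{pmatrix},\qquad \Delta={\rm diag}(\Delta_1,\dots,\Delta_M),\tag{2}$$

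with eigenvalues $\pm E_n$, $E_n\ge0$. The star denotes complex conjugation. The pair potential $\Delta$ is nonrandom, may depend on $M$, and has $N\le M$ nonzero entries. The Fermi level $\mu\in(-2,2)$ is fixed. We put $m=\frac12(-\mu+i\sqrt{4-\mu^2})$ and $\delta=\pi/(2M\,{\rm Im}\,m)$. The Hermitian matrix $H$ is one of the following, with a fixed $c>0$.

**I.** *Wire or film.* A torus of dimension $d=1$ or $2$ consists of $L^d$ cells ($L\ge3$) of $W^d$ sites each. The entries $H_{ij}$, $i\le j$, are independent centered Gaussians, complex off the diagonal. Their variance is $W^{-d}/(2d+1)$ for sites in equal or adjacent cells, and zero otherwise. We require $W\ge M^{1/2+c}$ for $d=1$ and $W\ge M^c$ for $d=2$.

**II.** *Wigner matrix.* The entries $H_{ij}$, $i\le j$, are independent. Off the diagonal, $\sqrt M H_{ij}$ is a copy of a variable $h$ with $\mathbb Eh=\mathbb Eh^2=0$ and $\mathbb E|h|^2=1$. On the diagonal it is a copy of a centered real variable of unit variance. All moments are finite. If $N$ is unbounded, the law of $h$ must be rotation invariant.

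**III.** *Weak field.* Here $H=\sqrt{1-t}\,H_{\rm GOE}+\sqrt t\,H_{\rm GUE}$ is the Pandey-Mehta ensemble [9], both matrices having off-diagonal variance $1/M$. We require $M^{-1+c}\le t\le M^{-c}$ and a uniform pair potential $\Delta_j\equiv\Delta_0$.

In models I and II the Andreev reflection probability of mode $j$ is

$$R_j=\frac{(4-\mu^2)|\Delta_j|^2}{(1+|\Delta_j|^2)^2}.\tag{3}$$

At $\mu=0$ one has $\Gamma_j=4|\Delta_j|/(1+|\Delta_j|)^2$ and $2\sum_jR_j=g_{\rm A}$.

**Theorem.** *Let $M\to\infty$. In models I and II, suppose that $\sum_j|\Delta_j|^2$ is bounded, that $2\sum_jR_j\to g$, and that the $R_j$, in decreasing order, have limits $r_j$. In model III, suppose that $4M|\Delta_0|^2/t\to g<\infty$, and put $r_j=0$. Then the point process $\{E_n/\delta\}$ converges in distribution to a limit $\mathcal L(r,g)$ that depends only on $r$ and $g$. The mean density of the limit, in the original units, is*

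$$\rho(E)=\frac1\delta+\frac{\sin(\pi E/\delta)}{\pi E}\int_1^\infty d\lambda\,F'(\lambda)\cos\frac{\pi E\lambda}{\delta},\tag{4}$$

$$F(\lambda)=e^{-g_0(\lambda^2-1)/4}\prod_j\big[1+r_j(\lambda^2-1)\big]^{-1/2},\qquad g_0=g-2\sum_jr_j .$$

*If $N$ is bounded in model I or II, all correlation functions converge as well (vaguely).*

The GUE is a case of model II, so the limit is that of the model of Ref. [2]. For $r=0$ and $g>0$, Eq. (4) is Eq. (1) with $g$ in place of $g_{\rm A}$. For $g\to\infty$ the probability density $-F'$ concentrates at $\lambda=1$, which gives the density of Altland and Zirnbauer. In model III at $\mu=0$ we have $g_{\rm A}\simeq8M|\Delta_0|^2\to0$, while $g=\lim g_{\rm A}/2t$.

We first derive the theorem from three properties of the isolated grain, and then verify these properties for each model. Constants $C$ may change from line to line. The *double limit* means $M\to\infty$ followed by $\eta\to\infty$.

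From now on $E_n$ is measured in units of $\varepsilon=2\delta/\pi$. Let $\mu+\varepsilon e_k$ and $u_k$ be the eigenvalues and eigenvectors of $H$, and for $y>0$ let

$$G(y)=(H-\mu-i\varepsilon y)^{-1},\qquad s(y)=M^{-1}{\rm Tr}\,G(y).$$

To each site we assign a number $m_j=|m_j|e^{i\phi_j}$ with $0<\phi_j<\pi$. In models I and II it is $m_j=m$. Put

$$A_{ij}=\frac{G_{ij}}{\sqrt{|m_im_j|}},\qquad \zeta_j=|m_j|\Delta_j,\qquad x_j=|\zeta_j|,\qquad R_j=\frac{4x_j^2\sin^2\phi_j}{(1+x_j^2)^2}.\tag{5}$$

The ratio of ${\rm Det}(\mathcal H-i\varepsilon y)$ to its value at $\Delta=0$ is

$$f(y)={\rm Det}(1+\hat A\hat\zeta)={\rm Det}(1+A\zeta A^*\zeta^*)>0,$$

where $\hat A={\rm diag}(A,-A^*)$ and $\hat\zeta=\left(\begin{smallmatrix}0&\zeta\\ \zeta^*&0\end{smallmatrix}\right)$. Hence

$$\Lambda(y,y')\equiv\sum_n\ln\frac{E_n^2+y'^2}{E_n^2+y^2}=\Lambda_0(y,y')+\ln\frac{f(y')}{f(y)},\tag{6}$$

where $\Lambda_0$ is the same sum over the $e_k$.

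We encode the spectrum in the measure $\nu=\sum_n(1+E_n^2)^{-1}\delta_{E_n}$ on the compact interval $[0,\infty]$. For $y<y'$, $\Lambda$ is the integral of a continuous, strictly positive function against $\nu$. Tightness of $\Lambda$ therefore implies tightness of $\nu$. By Stieltjes inversion, the values of $\Lambda$ at rational $y,y'$ in any interval determine $\nu$. It suffices to prove that $\nu$ converges in distribution.

The reference object is the reaction matrix of a chaotic cavity. Let $\{e_k\}$ be the sine process of density $1/\pi$, and let the $\xi_k$ be independent standard complex Gaussian vectors in $\mathbb C^p$. Define

$$\sigma(z)=\sum_k\frac1{e_k-z},\qquad K(z)=\sum_k\frac{\xi_k\xi_k^\dagger}{e_k-z},\qquad {\rm Im}\,z>0.\tag{7}$$

The sums, cut off symmetrically, converge in mean square. Both functions have mean $i$, and their entries have variance $O(1/{\rm Im}\,z)$. Also ${\rm Im}\,K>0$. The three properties are as follows.

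**(A)** Take any fixed number $p$ of distinct sites, possibly depending on $M$. Along any subsequence on which their phases converge to $\phi={\rm diag}(\phi_1,\dots,\phi_p)$, the $p\times p$ block of $A(y)$ converges to $\cos\phi+\sqrt{\sin\phi}\,K(iy)\sqrt{\sin\phi}$. The convergence is in finite-dimensional distributions, jointly with that of $\Lambda_0$ to its value for the sine process.

**(B)** There are events $\Omega_\eta$, whose probability tends to one in the double limit, such that $\limsup_M\max_{ij}\mathbb E[|A_{ij}(\eta)|^9;\Omega_\eta]\le C$ for all large $\eta$.

**(C)** The law of $H$ is invariant under conjugation by diagonal unitary matrices.

We will show that *$\nu$ converges to $\mathcal L(r,g)$ if (A) and (B) hold, $\sum_jx_j^2$ is bounded, the $R_j$ of Eq. (5) have limits $(r,g)$, and either $N$ is bounded or (C) holds.*

To recognize the limit (7) we use a criterion in the spirit of Aizenman and Warzel [10]. Let $\sigma_M$ and $K_M$ be random scalar and $p\times p$ functions, analytic with nonnegative imaginary part in the upper half plane. *Suppose that their spectral measures converge jointly in distribution, in the vague topology, to those of Eq. (7). Suppose also that $\sigma_M(i\eta)$ and $K_M(i\eta)$ tend to $i$ in probability in the double limit. Then $(\sigma_M,K_M)$ converges in distribution to $(\sigma,K)$, locally uniformly.*

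Indeed, the second assumption and Montel's theorem give tightness. A limit point has the spectral measures of Eq. (7), so it differs from the sums (7) by an affine function of $z$. This function tends to zero in probability as $z\to i\infty$, so it vanishes. Note that $\Lambda_0=2\int_y^{y'}{\rm Im}\,\sigma_M(i\eta)\,d\eta$ then converges too.

As a first application, let $U$ be Haar distributed in $U(M)$, put $w=e^{2iz/M}$, and consider

$$i(1+wU)(1-wU)^{-1}=i+2i\sum_{k\ge1}w^kU^k.\tag{8}$$

Let $K_M$ be a $p\times p$ principal block of this matrix and $\sigma_M$ its normalized trace. The poles converge to the sine process, and the eigenvectors are Haar distributed and independent of the poles. Different powers of $U$ are uncorrelated, and $\mathbb E|(U^k)_{ij}|^2\le2/M$. The entries of (8) thus have variance at most $2/\eta$ at $z=i\eta$, and the criterion applies.

This yields a symmetry of Eq. (7) that is familiar from scattering theory [11]. By the Schur complement formula, $S=(K_M+i)^{-1}(K_M-i)$ equals $wU_{11}+w^2U_{12}(1-wU_{22})^{-1}U_{21}$, and ${\rm Det}(1-wU)={\rm Det}(1-wU_{22})\,{\rm Det}(1-S)$. Multiplying $U$ on both sides by $e^{i\phi}\oplus1$ preserves its law, fixes $U_{22}$, and sends $S$ to $e^{i\phi}Se^{i\phi}$. Hence the joint law of $K$ and $\Lambda_0$ is invariant under

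$$K\to\tilde K=D^{-1}(\sin\phi+K\cos\phi),\qquad \Lambda_0\to\Lambda_0+2\ln\Big|\frac{{\rm Det}\,D(iy')}{{\rm Det}\,D(iy)}\Big|,\tag{9}$$

where $D=\cos\phi-K\sin\phi$ is invertible because ${\rm Im}\,K>0$. Multiplying out gives

$$\big(\cos\phi-\sqrt{\sin\phi}\,K\sqrt{\sin\phi}\big)^{-1}=\cos\phi+\sqrt{\sin\phi}\,\tilde K\sqrt{\sin\phi}.\tag{10}$$

We can now treat bounded $N$. Suppose that $A=\cos\phi+\sqrt{\sin\phi}\,K\sqrt{\sin\phi}$ with $K=i(1+S)(1-S)^{-1}$ and $\|S\|<1$. Put $\hat S={\rm diag}(S,S^*)$ and $\hat m={\rm diag}(e^{i\phi},-e^{-i\phi})$. Then $\hat A=\hat m+2i\sqrt{\sin\phi}\,\hat S(1-\hat S)^{-1}\sqrt{\sin\phi}$. Factoring $1+\hat m\hat\zeta$ out of the determinant, we find

$$f=\frac{{\rm Det}(1-\hat SP)}{|{\rm Det}(1-S)|^2}\prod_j(1+x_j^2),\qquad P=\bigoplus_j\frac1{1+x_j^2}\begin{pmatrix}1+x_j^2e^{-2i\phi_j}&-2i\zeta_j\sin\phi_j\\-2i\zeta_j^*\sin\phi_j&1+x_j^2e^{2i\phi_j}\end{pmatrix}.\tag{11}$$

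Each block of $P$ is in $SU(2)$, with off-diagonal entries of modulus $\sqrt{R_j}$. In particular $f\neq0$. By (A) and Eq. (6), $\nu$ converges along every subsequence on which the $\zeta_j$ and $\phi_j$ of the contact converge.

The matrix (8) gives the same limit. For it, Eq. (11) with $S=wU$ shows that the levels are the roots of

$${\rm Det}(1-e^{2iE/M}\hat UP)=0,\qquad \hat U={\rm diag}(U,U^*).\tag{12}$$

This is a stroboscopic model of the kind introduced in Ref. [12]. The phases in $P$ can be absorbed into $U$, so the limit is a law $\mathcal L(R_1,\dots,R_N)$ that depends only on the $R_j$. By Eqs. (6) and (11) it is continuous in the $R_j$. By compactness, the law of $\nu$ approaches it uniformly over contacts with bounded $N$ and bounded $x_j$.

For unbounded $N$ we need a bound on $f$ that does not involve $N$. We use Fredholm's expansion,

$$f=\sum_{p\ge0}f_p,\qquad f_p=\sum_{|I|=|J|=p}{\rm Det}A_{IJ}\;{\rm Det}A^*_{JI}\prod_{j\in J}\zeta_j\prod_{i\in I}\zeta_i^*.$$

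Let $\sum_jx_j^2\le\gamma$, put $\pi_j=x_j^2/\gamma$, and define

$$a_1^8=\sum_j\pi_j|A_{jj}|^8,\qquad a_2^8=\sum_{i\ne j}\pi_i\pi_j|A_{ij}|^8 .$$

*For any matrix $A$, the average $\mathbb E_\theta$ over independent uniform phases of the $\zeta_j$ satisfies*

$$\big(\mathbb E_\theta|f_p|^2\big)^{1/2}\le\frac{(2\gamma)^p}{p!}\,(a_1+a_2\sqrt p)^{2p}.\tag{13}$$

To prove this, make $\pi$ a probability by adding a site on which $A$ vanishes. Take two sets $I,J$ of $p$ labels each, possibly overlapping, and give every label an independent site with law $\pi$. Let $A^\circ$ be $A$ with its diagonal set to zero, and let $c_j^8=\sum_i\pi_i|A^\circ_{ij}|^8$. Columns with $c_j=0$ vanish almost surely and can be ignored. Divide column $\beta$ by $c_\beta$ and apply the inequalities of Hadamard and Cauchy-Schwarz:

$$|{\rm Det}A^\circ_{IJ}|^4\le p^p\sum_{\varphi}\ \prod_{\beta\in J}c_\beta^4\prod_{\alpha\in I}\frac{|A^\circ_{\alpha\varphi(\alpha)}|^4}{c_{\varphi(\alpha)}^4}.$$

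The sum runs over the at most $p^p$ maps $\varphi:I\to J$ without fixed points.

For each map draw the arrows $\alpha\to\varphi(\alpha)$. Repeatedly average over, and remove, a label that has no incoming arrow. A label in $I\setminus J$ gives a factor at most $1$. A label in $J$ gives at most $a_2^4$, by Cauchy-Schwarz. What remains is a union of disjoint cycles, on which the factors $c_\beta$ cancel. A cycle of length $\ell\ge2$ gives the trace of the $\ell$-th power of the kernel $|A^\circ|^4$. This kernel has Hilbert-Schmidt norm $a_2^4$, so the trace is at most $a_2^{4\ell}$. Thus ${\rm Det}A^\circ_{IJ}$ has $L^4$ norm at most $(a_2\sqrt p)^p$.

Now restore the diagonal entries for the labels in $I\cap J$ and expand in them. Each product of diagonal entries is independent of its cofactor, so the $L^4$ norm becomes at most $(a_1+a_2\sqrt p)^p$. When the sites are distinct, this determinant is a minor of $A$.

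Two terms of $f_p$ are orthogonal under $\mathbb E_\theta$ unless they have the same $I\setminus J$ and $J\setminus I$. Apply Cauchy-Schwarz to the sum over $I\cap J$, of size $k$, and then to the two minors. This gives

$$\mathbb E_\theta|f_p|^2\le\sum_{k=0}^p\frac{\gamma^k}{k!}\,\frac{\gamma^{2p-k}}{k!\,(p-k)!^2}\,(a_1+a_2\sqrt p)^{4p}.$$

Equation (13) follows from $\sum_k\binom pk^2\le4^p$.

We also need a lower bound on $f$. Switch on the $\Delta_j$ one at a time. At imaginary energy, the $2\times2$ block of the resolvent of $\mathcal H$ at site $j$ has the form $\left(\begin{smallmatrix}\alpha&\beta\\ \beta^*&-\alpha^*\end{smallmatrix}\right)$. Switching on $\Delta_j$ therefore multiplies $f$ by $|1+\beta^*\Delta_j|^2+|\alpha\Delta_j|^2$. By Jensen's formula, the logarithm of this factor has a nonnegative average over the phase of $\Delta_j$. Hence

$$\mathbb E_\theta\ln f\ge0,\qquad \mathbb E_\theta|\ln f|\le2\,\mathbb E_\theta f.\tag{14}$$

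These bounds allow us to replace a large contact by a small one. Define the contact *thinned at level $\kappa$* as follows. Sites with $x_j>\kappa$ are unchanged. Every other site, independently, receives strength $\kappa$ with probability $x_j^2/\kappa^2$, and strength zero otherwise. Let $\nu'$ be the resulting spectral measure. *If (A)–(C) hold, $\sum_jx_j^2\le\gamma/2$, and $\kappa\to0$ as $M\to\infty$, then the laws of $\nu$ and $\nu'$ are tight and have the same limits along subsequences.*

By (C) we may give both contacts independent uniform phases, independent of $H$. For $y\in[\eta,\eta+1]$ the spectral decomposition gives

$$|A_{ij}(y)-A_{ij}(\eta)|\le\eta^{-1}|A_{ii}(\eta)A_{jj}(\eta)|^{1/2}.$$

By (A), the off-diagonal entries of $A(\eta)$ tend to zero in probability in the double limit, uniformly in the sites. By (B), their eighth moments on $\Omega_\eta$ tend to zero too. Thinning preserves the mean of each $\pi_j$, and gives $\sum_jx_j^2$ a variance at most $\kappa^2\gamma$.

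For either contact, let $\mathcal G\subset\Omega_\eta$ be the event that $\sum_jx_j^2\le\gamma$, and that $a_1\le\eta$ and $a_2^2\le1/(12\gamma)$ for all $y\in[\eta,\eta+1]$. This event does not involve the phases. By Markov's inequality its probability tends to one in the double limit. On $\mathcal G$, Eq. (13) gives

$$\big(\mathbb E_\theta|f_p(y)|^2\big)^{1/2}\le C_\eta\,2^{-p}.\tag{15}$$

Together with Eqs. (6) and (14), this proves tightness.

Next we show that, for fixed $\eta$, the joint laws of $\Lambda_0$ and finitely many variables $1_{\Omega_\eta}f_p(y)$, with $y\in[\eta,\eta+1]$, are asymptotically the same for the two contacts. The map $A\mapsto f_p$ is a homogeneous real polynomial. By Eq. (13) and polarization it is Lipschitz, with values in $L^2$ of the phases, on sets where the seminorm $a_1+a_2$ is bounded. By (B), the entries of $A$ that exceed a level $B$ form a matrix with $\mathbb E[(a_1+a_2)^8;\Omega_\eta]\le C/B$. Deleting them changes $f_p$ by an amount that is small in probability as $B\to\infty$, uniformly for large $M$.

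We may therefore condition on $H$ and assume that the entries of $A$ are bounded. We now use Lindeberg's method [13], replacing the $\zeta_j$ by their thinned versions one at a time. At each step

$$f_p=\alpha_0+\alpha_1\zeta_j+\alpha_2\zeta_j^*+\alpha_3|\zeta_j|^2,$$

where the $\alpha$'s are polynomials in the other variables, with bounded degree and bounded coefficients. Their moments are bounded uniformly in $M$, because only monomials in which every index occurs at least twice survive the average. The two versions of $\zeta_j$ have the same moments up to order two, and absolute third moments at most $\kappa x_j^2$. The mean of a smooth test function thus changes in total by at most $C\kappa\gamma\to0$.

Finally, pass to a subsequence along which $\nu$, $\Lambda_0$, $1_{\mathcal G}$, $1_{\mathcal G}f$, and all $1_{\Omega_\eta}f_p$ converge jointly, at rational arguments in $[\eta,\eta+1]$. By Eqs. (14) and (15), on $\mathcal G$ the limit satisfies $f=\sum_pf_p>0$ and Eq. (6). There $\nu$ is a fixed Borel function of $\Lambda_0$ and the $f_p$. The same holds for $\nu'$, with the same function. The total variation distance between the limits of $\nu$ and $\nu'$ is thus at most the sum of the probabilities that the two events $\mathcal G$ fail. Letting $\eta\to\infty$ proves the claim.

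We can now construct $\mathcal L(r,g)$. Take a sequence of finite lists $R^{(k)}$ with limits $(r,g)$. Realize $R^{(k)}$ in the GUE at $\mu=0$, for which (A)–(C) are verified below. Choose $x_j\le1$, and $M$ so large that the law of $\nu$ is within $1/k$ of $\mathcal L(R^{(k)})$. Since $x_j^2=R_j/4+O(R_j^2)$, the limits of the $x_j$ and of $\sum_jx_j^2$ are determined by $(r,g)$.

For fixed $\kappa$, the Poisson limit theorem shows that the thinned list converges in distribution to a finite list whose law is determined by $(r,g)$. Two such sequences therefore give asymptotically equal laws of $\nu'$. This holds for each fixed $\kappa$, and hence when $\kappa\to0$ slowly enough. By the thinning statement, $\mathcal L(R^{(k)})$ is tight and all its limit points coincide, independently of the sequence. We call the limit $\mathcal L(r,g)$.

For a general grain with (A)–(C), the thinned contact has on average at most $\gamma/\kappa^2$ sites. If $\kappa\to0$ slowly enough, the result for bounded $N$ shows that the law of $\nu'$, given the thinning, approaches $\mathcal L(R')$ in probability. Thinning changes only values $R_j\le4\kappa^2$, and it changes $\sum_jR_j$ by an amount whose mean and variance are $O(\kappa^2)$. So the thinned list $R'$ has limits $(r,g)$ in probability. Hence $\nu'$, and with it $\nu$, converges to $\mathcal L(r,g)$.

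We next compute the density (4). The product in $F$ is to be expected from the logarithmic contact action of Refs. [2,3]. We derive it by a character expansion [14], so that the theorem does not rest on a formal saddle-point calculation.

Let $e^{\pm i\vartheta_n}$ be the eigenvalues of the unitary symplectic matrix $\hat UP$ in Eq. (12). Put $w=e^{-2y/M}$ and $\omega=w+w^{-1}$, and define $\omega'$ from $y'$ in the same way. Then

$$e^{\Lambda}=\prod_{n=1}^M\frac{\omega'-2\cos\vartheta_n}{\omega-2\cos\vartheta_n}=1+(\omega'-\omega)\,\mathcal I(\omega'),$$

where $\mathcal I(v)$ is the polynomial of degree less than $M$ that interpolates $(\omega-v)^{-1}$ at the points $v=2\cos\vartheta_n$. Expand $(\omega-v)^{-1}=\sum_{k\ge1}w^k\psi_k(v)$, with $\psi_k(2\cos\vartheta)=\sin k\vartheta/\sin\vartheta$. For $k\le M$, $\psi_k$ is its own interpolant. For $k>M$, Cramer's rule and Weyl's character formula give the interpolant

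$$\sum_{i=1}^M(-1)^{M-i}\chi_{(k-M,1^{M-i})}(\hat UP)\,\psi_i .$$

The average over $U$ projects onto the vectors fixed by $U(M)$. By the Cartan-Helgason theorem [14], these form a line if all parts of the partition are even, and vanish otherwise. Only $i=M$ and $k=M+2l$ contribute, so

$$\mathbb E\,e^\Lambda=1+(\omega'-\omega)\Big[\sum_{k=1}^Mw^k\psi_k(\omega')+\psi_M(\omega')\sum_{l\ge1}w^{M+2l}\Phi_l\Big].\tag{16}$$

Here $\Phi_l$ is the expectation value of $P$ in the normalized fixed vector of ${\rm Sym}^{2l}\mathbb C^{2M}$, so $|\Phi_l|\le1$.

This vector is proportional to $(\sum_j\mathsf e_j\mathsf h_j)^l$, where $\mathsf e_j$ and $\mathsf h_j$ are the electron and hole basis vectors. It is an equal-weight superposition of the orthonormal states $\prod_j(\mathsf e_j\mathsf h_j)^{n_j}/n_j!$ with $\sum_jn_j=l$. The matrix $P$ does not couple these states. Its diagonal elements are products of Legendre polynomials, $\prod_j\mathsf P_{n_j}(1-2R_j)$.

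When $1+2l/M\to\lambda$, the numbers $n_1,\dots,n_N$ become independent geometric variables with ratio $(\lambda-1)/(\lambda+1)$. The generating function of the Legendre polynomials then gives $\Phi_l\to\prod_j[1+R_j(\lambda^2-1)]^{-1/2}$. For $y'\le y$ we have $e^\Lambda\le1$, so Eq. (16) passes to the limit, first for a finite list and then for $\mathcal L(r,g)$:

$$\mathbb E\,e^\Lambda=1+\frac{y'^2-y^2}{y'}\Big[2\int_0^1e^{-2y\lambda}\sinh(2y'\lambda)\,d\lambda+\sinh 2y'\int_1^\infty e^{-2y\lambda}F(\lambda)\,d\lambda\Big].$$

Since $e^\Lambda$ is convex in $y'^2$, we may differentiate at $y'\uparrow y$ by monotone convergence. An integration by parts gives

$$\mathbb E\int\frac{y\,(1+E^2)}{E^2+y^2}\,d\nu=1+\frac{\sinh2y}{2y}\int_1^\infty e^{-2y\lambda}F'(\lambda)\,d\lambda .$$

The right side is bounded and continuous for ${\rm Re}\,y\ge0$. Thus $\nu$ has no mass at infinity, and the mean spectral measure has a density. Stieltjes inversion at $y=0^+-iE$ gives Eq. (4).

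It remains to verify (A)–(C). Model I satisfies (C), because its law is invariant under independent unitary rotations of the cells. We use three results of Refs. [7,8]:

1. For every sufficiently small $\tau>0$, $\max_{ij}|G_{ij}(M^\tau)-m\delta_{ij}|\to0$ in probability.
2. There is a $c'>0$ such that for each cell, with projector $\Pi$, the following holds with probability at least $1-M^{-c'}$: $|L^du_k^\dagger\Pi u_l-\delta_{kl}|\le M^{-c'}$ whenever $|e_k|,|e_l|\le M^{c'}$.
3. The correlation functions of the $e_k$ converge to those of the sine process.

By the second result, the vectors $L^{d/2}\Pi u_k$ in a bounded energy window are asymptotically orthonormal. Rotate each cell by an independent Haar matrix. The amplitudes $\sqrt M u_k(j)$ at finitely many sites then converge to independent standard complex Gaussians, independent of the levels. This is the first assumption of the criterion, for $K_M=(G_{JJ}-{\rm Re}\,m)/{\rm Im}\,m$ and $\sigma_M=(s-{\rm Re}\,m)/{\rm Im}\,m$, where $J$ is the set of sites.

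For the second assumption, take a small $\tau<c'/10$ and put $y_1=M^\tau$, $y_2=M^{2\tau}$. Let $\Omega^0$ be the event that the first result holds at $y_1$ and $y_2$, with a deterministic error $o(1)$, and that at least $\eta/\pi$ levels lie in $[-\eta,\eta]$. Its probability tends to one in the double limit. On $\Omega^0$, $b={\rm Im}\,s(\eta)$ is bounded below by a positive constant, and at most $Cy_2$ levels lie in $[-y_2,y_2]$. Write

$$G(\eta)=G(y_1)+M\sum_k\beta_ku_ku_k^\dagger,\qquad \beta_k=\frac{{\rm Im}\,m}{e_k-i\eta}-\frac{{\rm Im}\,m}{e_k-iy_1}.$$

Comparison with ${\rm Im}\,G(y_1)$ gives $|G_{ij}(\eta)|\le Cy_1$. Comparison with ${\rm Im}\,G(y_2)$ shows that the terms with $|e_k|>y_2$ contribute at most $Cy_1/y_2$ to each entry. Let $Z$ be the sum of the other terms. On $\Omega^0$ we then have

$$G_{ij}-s\delta_{ij}=Z_{ij}-\delta_{ij}M^{-1}{\rm Tr}\,Z+o(1).$$

Under the Haar rotations, $Z_{ij}$ is a bilinear form in random unit vectors. Its $L^9$ deviation from its mean is at most $CW^{-d}\|\Pi_iZ\Pi_j\|_{\rm HS}$, where $\Pi_i$ projects on the cell of $i$. The levels and the event in the second result are unaffected by the rotations. If that event holds for both cells, and the window contains at most $Cy_2$ levels, then the mean is $\delta_{ij}M^{-1}{\rm Tr}Z+o(1)$. The deviation is then at most $C(\sum_k|\beta_k|^2)^{1/2}\le C\sqrt{b/\eta}$. The exceptional event contributes at most $Cy_1^9M^{-c'}\to0$ to the ninth moment. For large $M$, therefore,

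$$\max_{ij}\ \mathbb E\big[\,b^{-9/2}|G_{ij}(\eta)-s(\eta)\delta_{ij}|^9;\Omega^0\big]\le C\eta^{-9/2}.\tag{17}$$

To identify $s(\eta)$, fix a site $j$ and use

$$\frac1{G_{jj}}=H_{jj}-\mu-i\varepsilon\eta-\sum_{k,l\ne j}H_{jk}G^{(j)}_{kl}H_{lj},\qquad G^{(j)}_{kl}=G_{kl}-\frac{G_{kj}G_{jl}}{G_{jj}}.$$

A superscript denotes the removal of sites. Let $v_k=\mathbb E|H_{jk}|^2$. Given $H^{(j)}$, the quadratic form has mean $\sum_kv_kG^{(j)}_{kk}$ and variance $\sum_{kl}v_kv_l|G^{(j)}_{kl}|^2$. By Eq. (17), $G_{jj}/s\to1$ in probability in the double limit. On $\Omega^0\cap\{|G_{jj}|\ge|s|/2\}$ the entries of $G^{(j)}/s-1$ have mean square at most $C/\eta$.

Since $\sum_kv_k\to1$ and $\max_kv_k\to0$, the form divided by $s$ tends to $1$ in probability. Thus $s[1+o(1)]+\mu+s^{-1}[1+o(1)]=o(1)$. As ${\rm Im}\,s$ is bounded below, $s(\eta)\to m$ in probability in the double limit. Equation (17) now gives (B), with $\Omega_\eta=\Omega^0\cap\{|s|\le2\}$. It also gives the second assumption of the criterion, and hence (A).

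Models II and III are treated together. We write $H=V+\sqrt t\,Y$ with $V$ diagonal and $Y$ a Wigner matrix, and put

$$m_j=(V_j-\mu-tm)^{-1},\qquad m_V(z)=M^{-1}{\rm Tr}(V-z)^{-1}.$$

Then $t|m_j|\,{\rm Im}\,m=\sin\phi_j$. In model II, $V=0$, $t=1$, $m_j=m$, and (C) holds if the law of $h$ is rotation invariant. In model III we condition on $H_{\rm GOE}$ and diagonalize it by an orthogonal matrix. This preserves the law of the GUE and the uniform pair potential, and (C) holds in the new basis.

By the local semicircle law [15], with probability tending to one $\|V\|\le3$ in model III, and $m_V$ is within $o(1)$ of the Stieltjes transform of the semicircle, uniformly for ${\rm Im}\,z\ge M^{-1+c/2}$. We fix any sequence of such $V$.

We use the following known results, for sets $J$ of bounded size. The correlation functions of the levels of $H^{(J)}$ converge to those of the sine process. For model II this is in Ref. [5]. For model III it follows from Ref. [6], which requires a polynomial bound on $\|V\|$, and upper and positive lower bounds on ${\rm Im}\,m_V$ on scales from $M^{-\tau}t$ upwards, in a window of width $M^{\tau}\sqrt t$, for some $\tau>0$.

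In model II we also use the local law and delocalization [5]. For any $\tau>0$, with probability tending to one, all $|G_{ij}(\eta)|\le M^\tau$, and the bulk eigenvectors of all the $H^{(J)}$ have entries at most $M^{\tau-1/2}$. Let $\Omega^0$ be the event that $H$ has at least $\eta/\pi$ levels in $[-\eta,\eta]$ and, in model II, that these bounds hold.

Let $Y_a$ be column $a\in J$ of $Y$ with the sites of $J$ removed. Let $e_k$ and $u_k$ now refer to $H^{(J)}$, and put $\xi_k(a)=\sqrt M\,Y_a^\dagger u_k$. The Schur complement formula reads

$$(G_{JJ})^{-1}=V_J-\mu-i\varepsilon y+\sqrt t\,Y_{JJ}-tQ\equiv V_J-\mu-t\,(s^{(J)}+\mathcal E),\qquad Q={\rm Im}\,m\sum_k\frac{\xi_k\xi_k^\dagger}{e_k-iy}.\tag{18}$$

Here $s^{(J)}=M^{-1}{\rm Tr}\,G^{(J)}$. Take $y=\eta$. By interlacing $|s-s^{(J)}|\le C/\eta$, so on $\Omega^0$ the number $b={\rm Im}\,s^{(J)}$ exceeds a constant $b_0>0$. Let $\mathbb E_J$ denote the average given $H^{(J)}$. For $b\ge b_0$, large $\eta$, and then large $M$, we claim that

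$$\mathbb E_J\|\mathcal E\|^q\le C_q\,(b/\eta)^{q/2},\qquad \mathbb E_J\big[\|tG_{JJ}\|^{18};\Omega^0\big]\le C.\tag{19}$$

The first inequality is the standard moment bound for quadratic forms, since $M^{-2}{\rm Tr}|G^{(J)}|^2\le b/\eta$ and $Mt\to\infty$.

For the second we use an idea of Ref. [16]. We have $\|tG_{JJ}\|\le\|({\rm Im}\,Q)^{-1}\|$. Choose $\ell=\lceil\eta/4\rceil$ levels of $H^{(J)}$ in $[-\eta,\eta]$. Then ${\rm Im}\,Q$ is at least a constant times $X=\ell^{-1}\sum_{k=1}^\ell\xi_k\xi_k^\dagger$. For Gaussian $Y$, $X$ is a Wishart matrix, and $\mathbb E\,{\rm Tr}X^{-18}$ is bounded for large $\ell$.

In model II, $\|G_{JJ}\|^{18}\le C\,{\rm Tr}(X+M^{-\tau})^{-18}$ on $\Omega^0$. The third derivatives of this trace in the $\xi_k$ are bounded by $C_\eta M^{C\tau}$. By delocalization, replacing the entries of the $Y_a$ by Gaussians one at a time changes its mean by at most $C_\eta M^{C\tau-1/2}$. This tends to zero for small $\tau$, which proves Eq. (19).

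Now take $J=\{j\}$ and $\tilde m_j=(V_j-\mu-ts^{(j)})^{-1}$. Then

$$G_{jj}-\tilde m_j=t\tilde m_j^2(\mathcal E+\mathcal E^2\,tG_{jj}),\qquad t|\tilde m_j|^2={\rm Im}\,\tilde m_j/b .$$

By Eq. (19), $\mathbb E_J[|G_{jj}-\tilde m_j|;\Omega^0]\le C\eta^{-1/2}1_{b\ge b_0}{\rm Im}\,\tilde m_j$. Replacing $s^{(j)}$ by $s$ changes $\tilde m_j$ by at most $C\eta^{-1}{\rm Im}\,\tilde m_j$. Since $m_V(z)$ is bounded for ${\rm Im}\,z\ge tb_0/2$, averaging over $j$ gives

$$\mathbb E\big[\,|s-m_V(\mu+ts)|;\Omega^0\big]\le C\eta^{-1/2}.$$

In particular $s$ is bounded, with probability tending to one in the double limit. In model III it follows that $m_V(\mu+ts)\to m$. In model II, $m_V(\mu+s)=-1/(\mu+s)$, whose only fixed point in the upper half plane is $m$. In both cases $s(\eta)\to m$ in probability in the double limit. By Eq. (19), $Q\to m$ as well.

In a bounded window, the $\xi_k$ converge to standard complex Gaussians independent of the levels. In model II this follows from the central limit theorem, delocalization, and $\mathbb Eh^2=0$. The criterion then shows that $(Q-{\rm Re}\,m)/{\rm Im}\,m\to K$, jointly with $\Lambda_0$ of the minor. By Eq. (18),

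$$(A_{JJ})^{-1}\to\cos\phi-\sqrt{\sin\phi}\,K\sqrt{\sin\phi}.$$

The characteristic polynomial of $H$ is that of $H^{(J)}$ times ${\rm Det}(G_{JJ})^{-1}$. Property (A) now follows from Eqs. (9) and (10).

For (B), take $\Omega_\eta=\Omega^0\cap\{|s|\le2\}$ and $|J|=2$. With $\mathcal F=s^{(J)}-m+\mathcal E$ we have $(G_{JJ})^{-1}={\rm diag}(m_j^{-1})-t\mathcal F$. Expanding to second order and using $t|m_j|\le C$, we find

$$\|A_{JJ}\|\le1+C\|\mathcal F\|+C\|\mathcal F\|^2\,\|tG_{JJ}\|.$$

Equation (19) and Cauchy-Schwarz give (B).

We still have to evaluate the $R_j$ in model III. The assumption on $m_V$ and Cauchy's estimate give

$$\sum_j|m_j|^2=\frac{M\,{\rm Im}\,m_V(\mu+tm)}{t\,{\rm Im}\,m}=\frac Mt\,[1+o(1)],\qquad \sum_jm_j^2=M\,m_V'(\mu+tm)=o(M/t).$$

Hence $\sum_jx_j^2$ is bounded, and $\sum_j({\rm Im}\,m_j)^2=[1+o(1)]M/2t$. Moreover $\max_jx_j\le C|\Delta_0|/t\le C(Mt)^{-1/2}\to0$. Equation (5) gives $r_j=0$ and $2\sum_jR_j=[1+o(1)]\,4M|\Delta_0|^2/t\to g$.

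Lastly, for bounded $N$ the pairing term in Eq. (2) has bounded rank. The number of excitations in a bounded interval then exceeds that of the isolated grain by at most a constant. The latter has bounded moments in models I and II, so the correlation functions converge. This completes the proof of the theorem.

To summarize, the crossover found for the GUE in Ref. [2] governs the low-lying spectrum of the wire, film, and Wigner models above, for on-site contacts of any size with bounded $\sum_j|\Delta_j|^2$. Only the Andreev reflection probabilities matter, and the position and shape of the contact drop out. For a uniformly covered grain in the weak fields of model III, the criterion $N\Gamma^2\gtrsim1$ for a gap is replaced by $N\Gamma^2\gtrsim t$.

Three questions are not settled here. We have not treated a crossover parameter that diverges together with $M$. For unbounded $N$ we have proved convergence in distribution, but not convergence of the moments. In a weak field we have treated only a uniform pair potential, and a contact of intermediate size should interpolate between the two criteria.

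---

[1] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996); Phys. Rev. B **55**, 1142 (1997).

[2] K. M. Frahm, P. W. Brouwer, J. A. Melsen, and C. W. J. Beenakker, Phys. Rev. Lett. **76**, 2981 (1996); cond-mat/9603146.

[3] V. A. Koziy and M. A. Skvortsov, *Crossovers between superconducting symmetry classes*, arXiv:1106.3863.

[4] K. B. Efetov, Adv. Phys. **32**, 53 (1983).

[5] L. Erdős, T. Krüger, and D. Schröder, *Random matrices with slow correlation decay*, arXiv:1705.10661, Theorem 2.2 and Corollaries 2.4 and 2.6. Model II satisfies their fullness assumption, because its covariance is that of the GUE.

[6] B. Landon, P. Sosoe, and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, arXiv:1609.09011, Theorem 2.2, in its complex Hermitian version.

[7] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718, Theorems 2.3, 2.5, and 2.6.

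[8] S. Dubova, K. Yang, H.-T. Yau, and J. Yin, *Delocalization of two-dimensional random band matrices*, arXiv:2503.07606, Theorems 2.3, 2.4, and 2.6.

[9] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983). Subgap tails of a superconducting grain with weakly broken time-reversal symmetry were studied by I. S. Beloborodov, B. N. Narozhny, and I. L. Aleiner, cond-mat/9912216.

[10] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[11] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[12] Ph. Jacquod, H. Schomerus, and C. W. J. Beenakker, Phys. Rev. Lett. **90**, 207004 (2003).

[13] For the use of this method on polynomials of bounded degree, see E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Ann. Math. **171**, 295 (2010). The thinning is a variant of Maurey's sampling argument.

[14] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009), Chapters 7 and 12. For character expansions of ratios of characteristic polynomials, see D. Bump and A. Gamburd, Commun. Math. Phys. **265**, 227 (2006).

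[15] L. Erdős, H.-T. Yau, and J. Yin, Adv. Math. **229**, 1435 (2012).

[16] L. Erdős, B. Schlein, and H.-T. Yau, Int. Math. Res. Not. **2010**, 436 (2010).
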